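\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Contextual Search via Grids and Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contextual search, a learner repeatedly guesses the inner product of an
adversarial unit vector with an unknown $v\in[0,1]^d$, and is told only whether
the guess was high or low. Paes Leme and Schneider proved that, over $T$ rounds,
regret $O(d^4)$ is attainable for the symmetric loss and regret
$O(d^4\log\log(dT))$ for the pricing loss, by two algorithms that can be
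implemented in randomized polynomial time.

We give a short proof of both bounds that uses only linear algebra and counting.
A single deterministic polynomial-time algorithm attains them simultaneously,
without knowing $T$. It keeps a finite list of candidates for $v$ and prices just
above the lowest one. A sale removes that candidate, and a refusal reveals the
inner product almost exactly. No volume of a knowledge set appears in the
algorithm or in its analysis.
\end{abstract}

\section{Introduction}

Bisection finds a number in $[0,1]$ with bounded total error, but it may guess too
high very often. This is costly when the guesses are prices, because a price that
is too high forfeits the sale. Kleinberg and Leighton \cite{KL} showed that a more
cautious search loses only $O(\log\log T)$ revenue in $T$ rounds.

\emph{Contextual search} asks the same questions when the target in round $t$ is
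$\theta_t=\ip{u_t}{v}$, for a hidden $v\in[0,1]^d$ and a unit vector $u_t$ shown by
an adversary. Using intrinsic volumes, Paes Leme and Schneider \cite{PS} proved
that the one-dimensional rates survive: the regret is $O(d^4)$ for the symmetric
loss and $O(d^4\log\log(dT))$ for the pricing loss. We reprove both theorems, in
the same model, with one algorithm.

\begin{enumerate}
\item Its regret for the symmetric loss is $O(d^{3.5}\log(2d))$
(Theorem~\ref{thm:sym}).
\item Its regret for the pricing loss is $O(d^{3.5}\log(2d)+d^{2.5}\log\log T)$
(Theorem~\ref{thm:price}).
\end{enumerate}

The algorithm is deterministic and performs polynomially many arithmetic
operations.

\paragraph{Techniques}
Suppose that one point of a finite list is known to be very close to $v$. Given a
context, find the candidate on the list that predicts the lowest value, and price
slightly above its prediction. If the item sells, that candidate was wrong and we
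delete it. If it does not sell, the value is at most our price. It is also not much
lower, because the good candidate predicted at least as much as the lowest one. So
every refusal is an accurate measurement of $\theta_t$.

We take the list to be a grid laid over an ellipsoid containing $v$. After each
measurement we shrink the ellipsoid and lay a new grid. A determinant bounds the
number of refusals, and the size of the grid bounds the number of sales between two
refusals. The grid is exponentially large in $d$, but we use it only when
$\theta_t$ is already known to within the reciprocal of its size. The ordinary
ellipsoid method supplies this accuracy for the first grid, and each grid supplies
it for the next.

\paragraph{Applications and Other Related Work}
The motivating application is the pricing of differentiated products \cite{ARS}.
For adversarial contexts, regret logarithmic in $T$ was obtained by Cohen, Lobel and
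Paes Leme \cite{CLP} and by Lobel, Paes Leme and Vladu \cite{LPV}. The proof in
\cite{PS} rests on the Alexandrov--Fenchel inequality and on a lower bound for the
intrinsic volumes of cones.

The simplest earlier proof of both theorems that we know is due to Liu, Paes Leme
and Schneider \cite{LPS}. They analyze one algorithm for each loss. Each adds a ball
to the set of consistent vectors, cuts the resulting body at a quantile of its
volume, and bounds the volume of a strip around the cut by comparison with inscribed
cones. That calculation is short, but the guesses are hard to compute. Polynomial
time requires randomized volume approximation \cite{DFK}, a separation oracle built
from convex programming, and a random perturbation of the guesses. The proof below
needs none of these steps, handles the two losses together, and invokes no outside
theorem, even for the running time. In exchange, it does not recover the sharper
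bounds of \cite{LPS}, which are $O(d\log d)$ and $O(d\log\log T+d\log d)$ for $v$ in
the unit ball. For the symmetric loss, Cosson et al.\ \cite{CFG} recently obtained
the optimal expected regret $O(\sqrt d)$ on the unit ball by a short potential
argument for a randomized algorithm. That result does not bound the pricing loss.

Several of our ingredients are borrowed. The updates in Lemma~\ref{lem:zoom} are the
central cut and a crude parallel cut of the ellipsoid method (see \cite{BGT}).
Cutting only in wide directions, and counting the cuts by comparing the determinant
with an extreme eigenvalue, is the argument of \cite{CLP}. Lemma~\ref{lem:count}
extends it to large shrinking factors. Doubly exponential scales come from \cite{KL}
and also appear in \cite{PS,LPS}. Passing a context through increasingly accurate
learners goes back at least to Auer \cite{Auer}, and Feng and Rezaeimoghadam
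\cite{FR} use ellipsoids at several scales to price against a drifting vector. What
we have not found in earlier work is the lowest-candidate rule as a replacement for
volume in $d$ dimensions.

\paragraph{Paper organization}
Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:one} recalls the case
$d=1$. Section~\ref{sec:ell} proves two facts about ellipsoids.
Section~\ref{sec:high} gives the algorithm, both regret bounds and the running time.
Section~\ref{sec:general} treats other losses.

\section{Preliminaries}\label{sec:prelim}

\subsection{Contextual Search}

An adversary fixes $v\in[0,1]^d$. In each round $t=1,\dots,T$, where $T\ge2$, it
shows a unit vector $u_t\in\R^d$, which may depend on the past. Let
$\theta_t=\ip{u_t}{v}$, so that $\abs{\theta_t}\le\sqrt d$. The learner guesses
$p_t\in\R$ and is told one true statement among $p_t\le\theta_t$ and
$p_t\ge\theta_t$. Ties may be broken arbitrarily. The \emph{regret} is the sum of
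the losses over all rounds.

\medskip\noindent\textbf{Symmetric loss.} The loss in round $t$ is
$\abs{\theta_t-p_t}$.

\medskip\noindent\textbf{Pricing loss.} The loss in round $t$ is the forgone revenue
\begin{equation}\label{eq:loss}
\theta_t-p_t\one\{p_t\le\theta_t\}\;\le\;\abs{\theta_t-p_t}+\sqrt d\cdot\one\{p_t>\theta_t\}.
\end{equation}
It therefore suffices to keep the symmetric regret bounded while rarely overpricing.

\subsection{Notation and framework}

We write $\norm{\cdot}$ for the Euclidean norm and its operator norm, and $\abs I$
for the length of an interval $I$. We describe an ellipsoid containing $v$ by
coordinates in which it is the unit ball: a \emph{frame} is an invertible affine map
$F:\R^d\to\R^d$ with $\norm{F(v)}\le1$. For example, $x\mapsto x/\sqrt d$ is a frame.

Given a frame $F$ and a context $u$, there are unique $\mu\in\R$, $s>0$ and a unit
vector $g$ such that
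\begin{equation}\label{eq:coord}
\ip{u}{x}=\mu+s\ip{g}{F(x)}\qquad\text{for all }x\in\R^d .
\end{equation}
Put $\tau=\ip{g}{F(v)}\in[-1,1]$. The target is $\ip uv=\mu+s\tau$, so it lies in
$[\mu-s,\mu+s]$. The learner knows $\mu$, $s$ and $g$, but not $\tau$.

\section{One dimensional case and lower bounds}\label{sec:one}

This section is only motivation. Suppose that $d=1$ and that $v$ is known to lie in
an interval of length $1/n$. The algorithm of \cite{KL} divides the interval into $n$
cells and repeatedly prices at the top of the lowest remaining cell. A sale removes
that cell at a cost of at most $1/n$. A refusal locates $v$ to within $1/n^2$. Thus
the accuracy is squared at constant cost, and $O(\log\log T)$ such phases reach
accuracy $1/T$. They also prove a matching lower bound, so the dependence on $T$ in
Theorem~\ref{thm:price} is optimal.

In higher dimensions, the lowest remaining cell changes with the context, and a
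refusal no longer says which cell contains $v$. It does still locate $v$ in the
direction of the current context, and this is enough to shrink an ellipsoid.

\section{Interlude: Ellipsoids}\label{sec:ell}

Let $\beta=\sqrt{1-1/d^2}$. Fix a frame $F$ and a context $u$, with $s,g,\tau$ as
above. To \emph{zoom by $\alpha>1$ at $c\in\R$} is to replace $F$ with $Z\circ F$,
where
\[
Z(y)=\alpha\,(\ip gy-c)\,g+\beta\,(y-\ip gy g).
\]
The linear part of $Z$ multiplies $g$ by $\alpha$ and $g^\perp$ by $\beta$, so its
determinant is $\alpha\beta^{d-1}>0$. (For $d=1$, read $\beta^0=1$.)

\begin{lemma}\label{lem:zoom}
Zooming by $\alpha$ at $c$ produces a frame in each of the following cases:
\begin{itemize}
\item[(a)] $\abs{\tau-c}\le 1/(\alpha d)$;
\item[(b)] $\alpha=1+1/d$, $\abs c=1/(d+1)$ and $c\tau\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\norm{F(v)}\le1$, we have
$\norm{Z(F(v))}^2\le\alpha^2(\tau-c)^2+\beta^2(1-\tau^2)$. In case (a), the right
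side is at most $1/d^2+\beta^2=1$. In case (b), it equals
\[
\frac{((d+1)\abs\tau-1)^2+(d^2-1)(1-\tau^2)}{d^2}
=1-\frac{2(d+1)}{d^2}\,\abs\tau\,(1-\abs\tau)\le1. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:count}
Let $\alpha\ge1+1/d$ and $0<\eps\le1$. Start from $F(x)=x/\sqrt d$ and zoom $J$ times
by $\alpha$, each time for a context with $s>\eps$. Then
$J\le 2d\log_\alpha(\alpha d^{3/2}/\eps)$.
\end{lemma}

\begin{proof}
Let $B$ and $B'$ be the linear parts of $F$ before and after a zoom. By
\eqref{eq:coord}, every unit vector $x$ satisfies
$\abs{\ip g{Bx}}=\abs{\ip ux}/s\le1/\eps$. Hence
\[
\norm{B'}^2\le \alpha^2/\eps^2+(1-1/d^2)\norm B^2 .
\]
So the bound $\norm B\le\alpha d/\eps$, which holds initially, holds throughout.

Each zoom multiplies $\det B$ by $\alpha\beta^{d-1}$. This factor is at least
$\sqrt\alpha$, because Bernoulli's inequality gives
$\alpha\beta^{2(d-1)}\ge(1+\frac1d)(1-\frac{d-1}{d^2})=1+\frac1{d^3}$. After $J$ zooms,
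\[
\alpha^{J/2}d^{-d/2}\le\det B\le\norm B^d\le(\alpha d/\eps)^d .
\]
Taking logarithms gives the claim.
\end{proof}

\section{Higher dimensions}\label{sec:high}

The algorithm has \emph{levels} $k=0,1,2,\dots$, with zoom factors and accuracies
\[
\alpha_0=1+1/d,\qquad \alpha_k=(2d)^{2^k}\quad(k\ge1),\qquad
\eps_k=\alpha_{k+1}^{-3d}\quad(k\ge0).
\]
For $k\ge1$ we have $\alpha_{k+1}=\alpha_k^2$ and $\alpha_k\ge4^kd^2$. Level $k$ keeps
its own frame $F_k$, initially $x\mapsto x/\sqrt d$. We write $\mu_k,s_k,g_k,\tau_k$
for the quantities defined by $F_k$ and the current context.

For $k\ge1$, let $r_k=1/(\alpha_kd)$, and let the grid $\Gamma_k$ consist of the
centers of the $\alpha_k^{2d}$ cubes of side $2/\alpha_k^2$ that tile $[-1,1]^d$. Every
point of the unit ball is within distance $\sqrt d/\alpha_k^2<r_k$ of $\Gamma_k$.
Level $k$ keeps a list of candidates $G_k\subseteq\Gamma_k$, initially all of
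$\Gamma_k$.

A round is given to the first level that does not know $\theta_t$ to its own accuracy.
That level wants to compare $\theta_t$ with some number $q$, while the previous level
has supplied an interval $I$ containing $\theta_t$. To \emph{ask $q$}, the learner
guesses the point $p_t$ of $I$ nearest to $q$. It then declares $q$ \emph{accepted},
knowing that $q\le\theta_t$, or \emph{refused}, knowing that $q\ge\theta_t$. If
$q\in I$, the feedback decides which. If $q\notin I$, the answer was already known.

\begin{algorithm}[h]
\caption{GridSearch (round $t$)}\label{alg}
\begin{algorithmic}[1]
\STATE $I\gets[-\sqrt d,\sqrt d]$ and $k\gets0$
\WHILE{$\abs I>2/t^2$ and $s_k\le\eps_k$}
  \STATE $I\gets[\mu_k-s_k,\mu_k+s_k]$, then $k\gets k+1$
\ENDWHILE
\IF{$\abs I\le2/t^2$}
  \STATE guess $p_t=\min I$
\ELSIF{$k=0$}
  \STATE ask $q=\mu_0$
  \STATE zoom $F_0$ by $\alpha_0$, at $1/(d+1)$ if accepted and at $-1/(d+1)$ if refused
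\ELSE
  \STATE choose $z\in G_k$ minimizing $\ip{g_k}{z}$, and let $c=\ip{g_k}{z}$
  \STATE ask $q=\mu_k+s_k(c+r_k)$
  \STATE if accepted, delete $z$ from $G_k$
  \STATE if refused, zoom $F_k$ by $\alpha_k$ at $c$ and reset $G_k\gets\Gamma_k$
\ENDIF
\end{algorithmic}
\end{algorithm}

The loop in Algorithm~\ref{alg} ends because $\eps_k\to0$. Call the round \emph{safe}
if it ends with $\abs I\le2/t^2$. Otherwise say that the final level $k$ is
\emph{active}; in that case $s_k>\eps_k$. We first check that the algorithm is well
defined.

\begin{lemma}\label{lem:inv}
At the start of every round, each $F_k$ is a frame, and each $G_k$ with $k\ge1$
contains a point at distance less than $r_k$ from $F_k(v)$. In particular, $G_k$ is
never empty and $\theta_t\in I$.
\end{lemma}

\begin{proof}
This holds initially, and a round changes only the active level. Level $0$ learns the
sign of $\tau_0$, so Lemma~\ref{lem:zoom}(b) applies to its zoom. Suppose that a level
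$k\ge1$ is active, and let $z^*\in G_k$ satisfy $\norm{z^*-F_k(v)}<r_k$. Then
$\abs{\ip{g_k}{z^*}-\tau_k}<r_k$.

If $q$ is accepted, then $\tau_k\ge\ip{g_k}{z}+r_k$. So $z\ne z^*$, and $z^*$ stays on
the list.

If $q$ is refused, then $\tau_k\le c+r_k$. Since $z$ is the lowest candidate, also
$\tau_k>\ip{g_k}{z^*}-r_k\ge c-r_k$. By Lemma~\ref{lem:zoom}(a), the new $F_k$ is a
frame. The new $F_k(v)$ therefore lies in the unit ball, at distance less than $r_k$
from the restored grid.
\end{proof}

Let $J_k$ be the number of zooms at level $k$. We apply Lemma~\ref{lem:count}, using
$\eps_0=(2d)^{-6d}$ and $\ln\alpha_0\ge1/(d+1)$ at level $0$, and
$\eps_k=\alpha_k^{-6d}$ and $d^{3/2}\le\alpha_k$ at the other levels. This gives
\begin{equation}\label{eq:J}
\begin{aligned}
J_0&\le2d(d+1)(6d+2)\ln(2d)\le32d^3\ln(2d),\\
J_k&\le2d(6d+2)\le16d^2\qquad(k\ge1).
\end{aligned}
\end{equation}

\subsection{Symmetric loss}

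\begin{theorem}\label{thm:sym}
For the symmetric loss, the regret of GridSearch is at most
$64d^{3.5}\ln(2d)+16$, which is $O(d^4)$.
\end{theorem}

\begin{proof}
Both $p_t$ and $\theta_t$ lie in $I$, so a round costs at most $\abs I$. The safe
rounds cost at most $\sum_t2/t^2<4$ in total. Level $0$ is active $J_0$ times, at a
cost of at most $2\sqrt d$ each, for a total of at most $64d^{3.5}\ln(2d)$.

A level $k\ge1$ uses at most $J_k+1\le17d^2$ copies of its grid. Each copy lasts for at
most $\alpha_k^{2d}$ active rounds, since it sees at most $\alpha_k^{2d}-1$ deletions
and one refusal. In each of these rounds $\abs I\le2\eps_{k-1}=2\alpha_k^{-3d}$.
Together, these levels cost at most
\[
\sum_{k\ge1}34d^2\alpha_k^{-d}\le34\sum_{k\ge1}4^{-k}<12. \qedhere
\]
\end{proof}

\subsection{Pricing loss}

\begin{theorem}\label{thm:price}
For the pricing loss, the regret of GridSearch is at most
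\[
96d^{3.5}\ln(2d)+16+16d^{2.5}\log_2\log_2T,
\]
which is $O(d^4\log\log(dT))$.
\end{theorem}

\begin{proof}
A safe round does not overprice. Neither does a round in which $q$ is accepted, since
then $p_t\le\max(q,\min I)\le\theta_t$. So every round with $p_t>\theta_t$ causes a
zoom.

If a level $k\ge1$ is active in round $t$, then $2/t^2<\abs I\le2\alpha_k^{-3d}$, so
\begin{equation}\label{eq:depth}
\alpha_k^{3d}<t^2 .
\end{equation}
Hence $2^{2^k}\le\alpha_k<T$, that is, $k<\log_2\log_2T$. By \eqref{eq:J}, there are at
most $32d^3\ln(2d)+16d^2\log_2\log_2T$ zooms. Now sum \eqref{eq:loss} over all rounds
and apply Theorem~\ref{thm:sym}.
\end{proof}

\subsection{Efficient implementation}

The contexts are real vectors, and we count arithmetic operations, comparisons and
square roots on real numbers. For $F(x)=Bx+b$, equation \eqref{eq:coord} says that
$sg=(B^\top)^{-1}u$ and $\mu=-s\ip gb$. Examining a level or zooming thus takes
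$O(d^3)$ operations.

A level $k\ge1$ is examined in round $t$ only if $\abs I>2/t^2$ when the loop reaches
it, and then \eqref{eq:depth} holds. We create each level when it is first examined.
Round $t$ therefore involves $O(\log\log(t+2))$ levels, and their grids have
$\alpha_k^{2d}<t^{4/3}$ points. These sizes grow at least geometrically in $k$, so
listing and scanning the grids takes $O(dt^{4/3})$ operations. In total, round $t$
takes $O(d^3\log\log(t+2)+dt^{4/3})$ operations and uses no randomness.

\section{General loss functions}\label{sec:general}

The same argument gives the two extensions in \cite{PS}. Fix $\gamma>0$. Run GridSearch
with $\eps_k=\alpha_{k+1}^{-3d/\gamma}$, and with the threshold $2/t^2$ replaced by
$2/t^{2/\gamma}$. Lemma~\ref{lem:inv} and inequality \eqref{eq:depth} are unaffected.
Lemma~\ref{lem:count} now bounds every $J_k$ by a constant that depends only on $d$ and
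$\gamma$.

The quantity $\abs{\theta_t-p_t}^\gamma$ is at most $2^\gamma/t^2$ in a safe round, at
most $(2\sqrt d)^\gamma$ when level $0$ is active, and at most
$2^\gamma\alpha_k^{-3d}$ when a level $k\ge1$ is active. The proofs of
Theorems~\ref{thm:sym} and~\ref{thm:price} then give
\[
\sum_{t=1}^T\abs{\theta_t-p_t}^\gamma=O_{d,\gamma}(1),\qquad
\sum_{t=1}^T\one\{p_t>\theta_t\}=O_{d,\gamma}(1+\log_2\log_2 T).
\]
The first bound is constant regret for the loss $\abs{\theta-p}^\gamma$. Their sum
bounds the regret for the loss that equals $(\theta-p)^\gamma$ when $p\le\theta$ and
$1$ otherwise.

\begin{thebibliography}{99}
\small

\bibitem{ARS} K.~Amin, A.~Rostamizadeh and U.~Syed.
Repeated contextual auctions with strategic buyers. In \emph{NIPS}, 2014.

\bibitem{Auer} P.~Auer.
Using confidence bounds for exploitation-exploration trade-offs.
\emph{Journal of Machine Learning Research}, 3:397--422, 2002.

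\bibitem{BGT} R.~G. Bland, D.~Goldfarb and M.~J. Todd.
The ellipsoid method: a survey. \emph{Operations Research}, 29(6):1039--1091, 1981.

\bibitem{CLP} M.~C. Cohen, I.~Lobel and R.~Paes Leme.
Feature-based dynamic pricing. In \emph{EC}, 2016. Journal version in
\emph{Management Science}, 2020.

\bibitem{CFG} R.~Cosson, F.~Fusco, A.~Gupta, S.~Leonardi, R.~Paes Leme and M.~Russo.
Contextual search and bilateral trade with a trace-square-root potential.
arXiv:2611.09615, 2026.

\bibitem{DFK} M.~Dyer, A.~Frieze and R.~Kannan.
A random polynomial-time algorithm for approximating the volume of convex bodies.
\emph{Journal of the ACM}, 38(1):1--17, 1991.

\bibitem{FR} Y.~Feng and A.~Rezaeimoghadam.
Optimal contextual pricing in non-stationary environments. arXiv:2610.39803, 2026.

\bibitem{KL} R.~Kleinberg and T.~Leighton.
The value of knowing a demand curve: bounds on regret for online posted-price
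auctions. In \emph{FOCS}, 2003.

\bibitem{LPS} A.~Liu, R.~Paes Leme and J.~Schneider.
Optimal contextual pricing and extensions. In \emph{SODA}, 2021. arXiv:2003.01703.

\bibitem{LPV} I.~Lobel, R.~Paes Leme and A.~Vladu.
Multidimensional binary search for contextual decision-making.
\emph{Operations Research}, 2018. arXiv:1611.00829.

\bibitem{PS} R.~Paes Leme and J.~Schneider.
Contextual search via intrinsic volumes. In \emph{FOCS}, 2018. arXiv:1804.03195.

\end{thebibliography}

\end{document}
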